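\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\large\bf SHARP GROWTH CONDITIONS ON THE FEEDBACK LAW\\ FOR A REACTION-DIFFUSION SYSTEM IN CLOSED LOOP}\\[2mm]
\textit{(Claude. Autonomous unpublished manuscript)}
\end{center}

\noindent\textbf{Abstract.}
A semilinear heat equation is coupled, through finitely many point sensors, to a differential inclusion that drives the control devices. Dudziuk and Niezgódka proved that solutions exist when the feedback law is bounded. We replace boundedness by a growth bound $w$ and characterize, by an integral test, the bounds that guarantee a solution for all data on every time interval. This is done for two classes of reaction terms: those with a convex absorption of Keller--Osserman type, such as the Allen--Cahn term, and, when $w(r)/r$ is nondecreasing, all those of one-sided linear growth. The law is upper semicontinuous with convex values, or lower semicontinuous, and the devices are distributed according to a Kato measure. If the sensors are interior points away from the devices, the first class needs no growth restriction. In the second class no power $r^{1+\varepsilon}$ is allowed, and for such sensors this remains so even for smooth monotone negative feedback.

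\medskip
\noindent\textit{AMS Subject Classification:} 35Q93, 35K57, 35B44, 34A60.

\section{Introduction}

We consider a reaction-diffusion process in a bounded domain $\Omega\subset\R^d$, observed by sensors at points $x_1^*,\dots,x_n^*$ and driven by $m$ devices with signals $\kappa=(\kappa_1,\dots,\kappa_m)$:
\begin{equation}\label{main}
\left\{\begin{array}{ll}
u_t-\Delta u=f(u)+g(\kappa)&\text{on }Q_T=\Omega\times(0,T),\\[1mm]
(\beta_j\dot\kappa_j+\kappa_j)_{j=1}^m\in W\big(t,u(x_1^*,t),\dots,u(x_n^*,t)\big)&\text{on }(0,T),\\[1mm]
\partial u/\partial n=0&\text{on }\partial\Omega\times(0,T),\\[1mm]
u(\cdot,0)=u_0,\quad\kappa(0)=a.
\end{array}\right.
\end{equation}
Here $g$ is the control term and the multivalued map $W$ is the feedback law. Dudziuk and Niezgódka \cite[Theorem 2.1]{dn} solved \eqref{main} for bounded, upper semicontinuous laws with convex values and locally Lipschitz $f$ with $f(0)=0$ and $sf(s)\le c_1+c_2s^2$.

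Our aim is to find exactly how far the boundedness of $W$ can be relaxed. We assume $|v|\le w(|r|)$ for $v\in W(t,r)$ and ask for which $w$ the system is solvable for all data. The answer depends on the reaction term and on the position of the sensors. For the Allen--Cahn term $f(s)=s-s^3$ and a sensor inside a heater of bounded density, the condition is $\int^\infty r^2\,dr/w(r)=\infty$. If the sensors are interior points away from the heaters, there is no condition. For the same separated sensors and general $f$ of one-sided linear growth, $w(r)=r\exp(\log^\alpha r)$ is allowed precisely when $\alpha\le1/2$.

Set-valued models of thermostats go back to Glashoff and Sprekels \cite{gs}; the Stefan problem was treated in \cite{hns}. After \cite{dn}, Dudziuk \cite{du} obtained existence and uniqueness for averaged measurements and globally Lipschitz reaction terms and laws, which permits linear growth. Bounded nonconvex control constraints appear in a related model in \cite{ktt}. We know of no earlier existence theorem for \eqref{main} with superlinear laws.

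Several of our tools are borrowed. The fixed-point scheme for bounded laws follows \cite{gs,hns,dn}. When $f=0$ and there is one sensor and one linear device, the loop is a scalar Volterra equation. For kernels of power type, our second test is then the known generalized Osgood condition \cite{my94,by,ap}. Power nonlinearities with general kernels are studied in \cite{my01}, and summing passage times between levels is a standard method in that theory \cite{ok}. The shielding of a distant sensor by absorption is the estimate of Keller and Osserman \cite{ke,os}; bounds of this kind are known in control theory as an obstruction to controllability \cite{at}. Oscillatory blow-up under a restoring force is known for higher-order ordinary differential equations \cite{gp}. What we add are necessary and sufficient conditions for the nonlinear system \eqref{main}, for every placement of the sensors and every Kato measure of devices, and a construction of blow-up by monotone negative feedback.

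Section 2 contains the definitions and the main theorems. In Section 3 the tests are evaluated for three types of control system. Existence is proved in Section 4 and necessity in Section 5. Auxiliary results are collected in Section 6.

\section{Definition of solutions and the main theorems}

On $\R^n$ and $\R^m$ we use the maximum norm $|\cdot|$. The supremum norm of a function is $\|\cdot\|$. Unless fixed explicitly, constants $C$ may change from line to line.

For a bounded connected Lipschitz domain $\Omega$, the Neumann heat kernel $\Gamma$ is continuous on $(0,\infty)\times\Ob\times\Ob$, has integral $1$ in each space variable, and satisfies
\begin{equation}\label{gauss}
C^{-1}(t\wedge1)^{-d/2}e^{-C|x-x'|^2/t}\le\Gamma(t,x,x')\le C(t\wedge1)^{-d/2}e^{-|x-x'|^2/(Ct)};
\end{equation}
see \cite{bh,gsc}. For a function or measure $\nu$ we write $e^{t\Delta}\nu(x)=\int\Gamma(t,x,x')\,\nu(dx')$.

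A \emph{growth function} is a continuous nondecreasing $w:[0,\infty)\to(0,\infty)$. An \emph{absorption function} is an odd $\varphi:\R\to\R$ that is convex on $[0,\infty)$, positive on $(0,\infty)$, and satisfies the Keller--Osserman condition
\begin{equation}\label{ko}
\int_1^\infty\frac{ds}{\sqrt{s\varphi(s)}}<\infty.
\end{equation}
Examples are $|s|^{\gamma-1}s$ with $\gamma>1$, and $\sinh s$.

The standing assumptions are the following.
\begin{enumerate}[(I)]
\item $\Omega$ is a bounded connected Lipschitz domain and $x_1^*,\dots,x_n^*\in\Ob$.
\item $\mu\neq0$ is a finite nonnegative Borel measure on $\Ob$ of Kato class, that is,
\[\lim_{\varepsilon\to0}\ \sup_{x\in\Ob}\int_0^\varepsilon e^{t\Delta}\mu(x)\,dt=0.\]
\item $f$ is continuous and, for some $c\ge1$ and all $s\in\R$, satisfies one of the conditions
\begin{align*}
\sgn(s)f(s)&\le c(1+|s|)&&(\text{class }\F_0),\\
\sgn(s)f(s)&\le c-c\,\varphi(|s|/c)&&(\text{class }\F_\varphi),
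\end{align*}
where $\varphi$ is an absorption function.
\item $W$ maps $[0,T]\times\R^n$ to nonempty compact subsets of $\R^m$, and $|v|\le w(|r|)$ for $v\in W(t,r)$, where $w$ is a growth function. In addition, one of the following holds:
\begin{enumerate}[a)]
\item $W$ has convex values, each $W(t,\cdot)$ is upper semicontinuous, and each $W(\cdot,r)$ has a measurable selection;
\item $W$ is Lebesgue$\,\otimes\,$Borel measurable and each $W(t,\cdot)$ is lower semicontinuous.
\end{enumerate}
\item $g(\kappa)=h[\kappa]+b(x,t,\kappa(t))\,\mu$, where
\begin{enumerate}[a)]
\item $h:C([0,T];\R^m)\to L^1(Q_T)$ is continuous and its range is bounded in $L^q(0,T;L^p(\Omega))$, for some $p,q\in(1,\infty)$ with $\frac d{2p}+\frac1q<1$;
\item $b(x,t,\xi)$ is Borel in $(x,t)$, continuous in $\xi$, and $|b(x,t,\xi)|\le C(1+|\xi|)$.
\end{enumerate}
\item $T>0$, $u_0\in L^\infty(\Omega)$, $a\in\R^m$ and $\beta_j>0$.
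\end{enumerate}
Note that $\F_\varphi\subset\F_0$, and that $s-s^3$ belongs to $\F_\varphi$ for $\varphi(s)=s^3$. By \eqref{gauss}, assumption (II) covers bounded densities, point masses when $d=1$, and the surface measure of $\partial\Omega$. In the last case $b\mu$ represents a flux through the boundary.

A \emph{source} is a measure $\nu=F+G\mu$ on $\Ob\times(0,T)$ with $F\in L^q(0,T;L^p(\Omega))$ and $G$ bounded and Borel. We put $|\nu|=|F|+|G|\mu$. Inequalities between sources are inequalities between measures.

\begin{definition}\label{deflin}
Let $\nu$ be a source and $z_0\in L^\infty(\Omega)$. We write $z_t-\Delta z=\nu$, $z(0)=z_0$, if everywhere on $\Ob\times(0,T]$
\[z(t)=e^{t\Delta}z_0+\I\nu(t),\qquad\text{where}\quad\I\nu(t)=\int_0^te^{(t-s)\Delta}\nu(s)\,ds.\]
Elliptic equations are understood as the time-independent case.
\end{definition}
Such a $z$ is bounded and continuous on $\Ob\times(0,T]$, by Lemma \ref{pot}. Its vector of readings is denoted by $y_z(t)=(z(x_k^*,t))_{k=1}^n$.

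\begin{definition}
A solution of \eqref{main} consists of a bounded continuous $u$ on $\Ob\times(0,T]$ and $\kappa\in W^{1,\infty}(0,T;\R^m)$ such that $u_t-\Delta u=f(u)+g(\kappa)$, $u(0)=u_0$, $\kappa(0)=a$, and $(\beta_j\dot\kappa_j+\kappa_j)_j\in W(t,y_u(t))$ for a.e.\ $t$.
\end{definition}

\begin{definition}
Fix $\Omega$, $x_k^*$ and $\mu$ as in (I) and (II). A growth function $w$ is \emph{admissible} for a class $\F$ if \eqref{main} has a solution for every $f\in\F$, every $m$, and all data satisfying (IV)--(VI) with this $w$.
\end{definition}

Two functions describe how the sensors respond to the devices. The first is static. For $A>0$ let $U_A$ be the unique nonnegative continuous solution of the Neumann problem
\begin{equation}\label{static}
-\Delta U_A+\varphi(U_A)=A\mu,\qquad\text{and put}\quad M(A)=\max_kU_A(x_k^*).
\end{equation}
By Lemma \ref{stat}, $M$ is well defined, positive, continuous and nondecreasing. The second is dynamic. For $\lambda>0$ put
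\[R_\lambda=\int_0^\infty e^{-\lambda t}e^{t\Delta}\mu\,dt,\qquad H(\lambda)=\frac1\lambda\max_kR_\lambda(x_k^*).\]
The function $H$ decreases continuously and strictly from $\infty$ to $0$, so the equation
\[L\,H(\Lambda(L))=1\]
defines an increasing function $\Lambda$ on $(0,\infty)$. One may think of $\Lambda(L)$ as the growth rate of a linear loop with gain $L$. Since $\lambda H(\lambda)$ decreases,
\begin{equation}\label{doub}
\Lambda(CL)\le C\Lambda(L)\qquad\text{for }C\ge1.
\end{equation}

In the three theorems below, (I) and (II) are assumed.

\begin{theorem}\label{thA}
Let $\varphi$ be an absorption function. A growth function $w$ is admissible for $\F_\varphi$ if and only if
\begin{equation}\label{condA}
\int_1^\infty\frac{dA}{w(C\,M(A))}=\infty\qquad\text{for every }C>0.
\end{equation}
\end{theorem}

\begin{theorem}\label{thB}
Let $w$ be a growth function with $w(r)/r$ nondecreasing for $r\ge1$. Then $w$ is admissible for $\F_0$ if and only if
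\begin{equation}\label{condB}
\int_1^\infty\frac{dr}{r\,\Lambda(w(r)/r)}=\infty.
\end{equation}
\end{theorem}

Necessity in these theorems is shown with positive feedback, whereas a thermostat applies negative feedback. For separated interior sensors, the next result shows that imposing the thermostat sign does not relax \eqref{condB}; compare Proposition \ref{ex2}.

\begin{theorem}\label{thC}
Let $x_1^*\in\Omega\setminus\supp\mu$. Let $w$ be a growth function with $w(r)/r$ nondecreasing for $r\ge1$ and
\begin{equation}\label{condC}
\int_1^\infty\frac{dr}{r\log^2(2+w(r)/r)}<\infty.
\end{equation}
For every $T>0$ there are $a\in\R$ and a nonincreasing $\omega\in C^\infty(\R)$, with $\omega(0)=0$ and $|\omega(r)|\le w(|r|)$, such that the system
\begin{equation}\label{neg}
u_t-\Delta u=\kappa\mu,\qquad\dot\kappa+\kappa=\omega(u(x_1^*,t)),\qquad u(0)=0,\quad\kappa(0)=a
\end{equation}
has no solution on $[0,T]$.
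\end{theorem}

\begin{remark}
Theorem \ref{thB} contains \cite[Theorem 2.1]{dn}. There $f\in\F_0$, and $W$ is bounded and satisfies (IV)a). The control term has the properties (V)a) on a compact convex set $M_S\subset C([0,T];\R^m)$ chosen to contain all outputs of the controller. (In the formula for $S$ in \cite{dn}, the number $2$ should read $2C_j$.) Let $h$ be that control term composed with a continuous retraction onto $M_S$. Take $b=0$, any $\mu$, and $w(r)=C\max(1,r)$. Then \eqref{condB} holds, and the solution obtained has $\kappa\in M_S$, so the retraction has no effect. The right-hand side lies in $L^2(Q_T)$, so $u$ is also a weak solution in the sense of \cite{dn}.
\end{remark}

\section{Three types of closed-loop control system}

The usual control term $\sum_jg_j(x,t)\kappa_j(t)$, with bounded profiles $g_j$, satisfies (V) with $\mu$ equal to Lebesgue measure restricted to the region where the devices act. We first let a sensor touch a device, in one of two ways.
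\begin{enumerate}[a)]
\item \emph{A sensor inside a heater.} The measure $\mu$ has a bounded density, which is bounded below by a positive constant near some $x_k^*$. Put $\theta=1$.
\item \emph{A sensor on a heated wall.} The measure $\mu$ is the surface measure of $\partial\Omega$, and some $x_k^*\in\partial\Omega$. Put $\theta=1/2$.
\end{enumerate}

\begin{proposition}\label{ex1}
In cases a) and b), condition \eqref{condA} for $\varphi(s)=|s|^{\gamma-1}s$, $\gamma>1$, and condition \eqref{condB} are respectively equivalent to
\[\int_1^\infty\frac{r^{\theta(\gamma-1)}}{w(r)}\,dr=\infty\qquad\text{and}\qquad\int_1^\infty\Big(\frac r{w(r)}\Big)^{1/(1+\theta)}\frac{dr}r=\infty,\]
for $w$ as in the corresponding theorem.
\end{proposition}
\begin{proof}
By \eqref{gauss}, both $\|e^{t\Delta}\mu\|$ and $\max_ke^{t\Delta}\mu(x_k^*)$ are comparable to $(t\wedge1)^{\theta-1}$. So $\|R_\lambda\|$ and $\max_kR_\lambda(x_k^*)$ are comparable to $\lambda^{-\theta}$ for $\lambda\ge1$. Hence $\Lambda(L)\asymp L^{1/(1+\theta)}$ for large $L$, which gives the second equivalence.

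Fix $C_*$ with $\|R_\lambda\|\le C_*\lambda^{-\theta}$ for $\lambda\ge1$. For large $A$ define $s$ by $s^{1+\theta(\gamma-1)}=C_*A$ and put $\lambda=s^{\gamma-1}$. Then $A\|R_\lambda\|\le s$ and $\varphi(s)=\lambda s$. Lemma \ref{stat}c) gives first $U_A\le2s$, and then $U_A\ge AR_{2^{\gamma-1}\lambda}$. Thus $M(A)\asymp s$, and a change of variables gives the first equivalence.
\end{proof}

\begin{proposition}\label{ex2}
Suppose that all $x_k^*$ lie in $\Omega\setminus\supp\mu$. Then \eqref{condA} holds for every absorption function and every growth function. For $w$ as in Theorem \ref{thB}, condition \eqref{condB} fails exactly when \eqref{condC} holds.
\end{proposition}
\begin{proof}
In a fixed ball around $x_k^*$, the function $U_A$ is a classical solution of $\Delta U=\varphi(U)$. Under \eqref{ko}, the value of such a solution at the centre is bounded in terms of $\varphi$, $d$ and the radius only \cite{ke,os}. So $M$ is bounded and \eqref{condA} holds.

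By \eqref{gauss}, $e^{t\Delta}\mu(x_k^*)\le Ce^{-1/(Ct)}$, whence $H(\lambda)\le Ce^{-\sqrt\lambda/C}$ for $\lambda\ge1$. For any placement of the sensors we also have $e^{t\Delta}\mu\ge C^{-1}e^{-C/t}$. Integrating over $\lambda^{-1/2}\le t\le2\lambda^{-1/2}$ gives
\begin{equation}\label{Hlow}
H(\lambda)\ge e^{-C\sqrt\lambda}\qquad(\lambda\ge1,\ \text{any placement}).
\end{equation}
Therefore $\Lambda(L)\asymp\log^2L$ for large $L$.
\end{proof}

The table gives the exact admissible range of $\alpha>0$ in some model scales for $w(r)$, with $r$ large.
\begin{center}
\begin{tabular}{l|l|l}
Sensors&Class $\F_\varphi$, $\varphi(s)=s^3$&Class $\F_0$\\\hline
one inside a heater&$r^3\log^\alpha r$,\ $\alpha\le1$&$r\log^\alpha r$,\ $\alpha\le2$\\
one on a heated wall&$r^2\log^\alpha r$,\ $\alpha\le1$&$r\log^\alpha r$,\ $\alpha\le3/2$\\
all interior and separated&every $w$&$r\exp(\log^\alpha r)$,\ $\alpha\le1/2$
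\end{tabular}
\end{center}
The restrictions in the middle column are necessary already for the single function $f(s)=s-s^3$, by Proposition \ref{blowA} with $c=1$.

\section{The proof of existence}

We solve a truncated system and then choose the truncation so that it never acts. The truncation level for the readings depends on time, and the integral tests are what keeps it finite.

\subsection{The fixed-point argument for bounded data}

\begin{proposition}\label{bdd}
Assume (I), (II) and (IV)--(VI). If $W$ is bounded and $f$ is bounded and continuous, then \eqref{main} has a solution.
\end{proposition}
\begin{proof}
Let $V$ be the closed ball of $L^\infty(0,T;\R^m)$ with centre $0$ whose radius is the bound of $W$. For $v\in V$ put
\begin{equation}\label{P}
(\mathbf Pv)_j(t)=e^{-t/\beta_j}a_j+\frac1{\beta_j}\int_0^te^{-(t-s)/\beta_j}v_j(s)\,ds.
\end{equation}
The map $\mathbf P$ is affine and its values are uniformly Lipschitz, so it sends weak-star convergent sequences to uniformly convergent ones. Hence $\mathbf P(V)$ is convex and compact in $C([0,T];\R^m)$.

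For $z\in C(\Ob\times[0,T])$ and $\xi\in\mathbf P(V)$, write $u=e^{t\Delta}u_0+z$ and set
\[\mathbf S(z,\xi)=\I\big(f(u)+g(\xi)\big),\qquad\mathbf Q(z)=\{v\in V:\ v(t)\in W(t,y_u(t))\text{ a.e.}\}.\]
By (V) and Lemma \ref{pot}, $\mathbf S$ is continuous and its range lies in a compact convex set $E\subset C(\Ob\times[0,T])$. It suffices to find a fixed point, in $E\times\mathbf P(V)$, of
\[(z,\xi)\longmapsto\{\mathbf S(z,\xi)\}\times\mathbf P(\mathbf Q(z)).\]

In case (IV)a), this map has nonempty convex values and a closed graph, by Lemma \ref{sel}a) and the weak-star sequential compactness of $V$. Such a map of a compact convex subset of a Banach space into itself has a fixed point \cite{bk}.

In case (IV)b), $\mathbf Q$ is lower semicontinuous from $E$ to $L^1$ by Lemma \ref{sel}b). Its values are nonempty, closed and decomposable, that is, stable under patching along measurable sets. A map with these properties on a compact space has a continuous selection \cite{fr}. Replacing $\mathbf Q$ by this selection, we apply the Schauder theorem.
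\end{proof}

\subsection{Construction of the truncated system}

Let $N\ge1$ and let $\rho:[0,T]\to(0,\infty)$ be nondecreasing. Denote by $\pi_N$ the coordinatewise projection onto $[-N,N]$. Replace $f$ and $W$ by
\[f_N(s)=f(\pi_Ns),\qquad W_\rho(t,r)=W(t,\pi_{\rho(t)}r).\]
The law $W_\rho$ is bounded and satisfies (IV); the selections required in (IV)a) come from Lemma \ref{sel}. By Proposition \ref{bdd} the truncated system has a solution $(u,\kappa)$. This pair solves \eqref{main} provided that
\begin{equation}\label{goal}
|u|\le N\qquad\text{and}\qquad|y_u(t)|\le\rho(t)\quad\text{for }0<t\le T.
\end{equation}

Elements of $W_\rho(t,r)$ have norm at most $w(\rho(t))$. So \eqref{P} and (V) give
\begin{equation}\label{Arho}
|b(x,t,\kappa(t))|\le A_\rho(t):=c_0+c_0\int_0^tw(\rho(s))\,ds
\end{equation}
for some $c_0\ge1$. With $c$ from (III), put
\[Z_0=1+\|u_0\|+\I(c+|h[\kappa]|).\]
By (V) and Lemma \ref{pot}, $1\le Z_0\le B_0$ for some constant $B_0$. Neither $c_0$ nor $B_0$ depends on $N$, $\rho$ or $\kappa$.

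\begin{lemma}\label{env}
Let $\psi$ be locally Lipschitz on $[0,\infty)$ with $\sgn(s)f(s)\le\psi(|s|)$. Suppose that, on a time interval $(0,t_1]$,
\[1\le Z\le N,\qquad Z_t-\Delta Z\ge\psi(Z)+|g(\kappa)|,\qquad Z(0)\ge|u_0|.\]
Then $|u|\le Z$ on this interval.
\end{lemma}
\begin{proof}
The difference $D=Z-u$ satisfies $D_t-\Delta D\ge\psi(Z)-f_N(u)$. Where $u\ge0$, we have $f_N(u)\le\psi(u\wedge N)$ and $|Z-u\wedge N|\le|D|$. Where $u<0$, we have $D\ge1$, and $\psi(Z)-f_N(u)$ is bounded. In both cases $\psi(Z)-f_N(u)\ge-C|D|$, so $D\ge0$ by Lemma \ref{comp}. The same argument applies to $-u$, with reaction term $-f(-s)$.
\end{proof}

\subsection{Conclusion of the proof of existence in Theorem \ref{thA}}

Let $f\in\F_\varphi$ and put $C_0=c+B_0/M(1)$. By \eqref{condA}, the relation
\[\int_{c_0}^{A(t)}\frac{dA}{w(C_0M(A))}=c_0t\]
defines a finite increasing $C^1$ function $A(t)\ge1$ on $[0,T]$. Choose
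\[\rho(t)=C_0M(A(t)),\qquad N=B_0+c\|U_{A(T)}\|.\]
Since $\dot A=c_0w(\rho)$ and $A(0)=c_0$, we have $A_\rho=A$.

Fix $t_1\in(0,T]$ and let $Z=Z_0+cU_{A(t_1)}$. Then $1\le Z\le N$. By \eqref{Arho}, on $(0,t_1]$,
\begin{align*}
Z_t-\Delta Z&=c+|h[\kappa]|+cA(t_1)\mu-c\varphi(U_{A(t_1)})\\
&\ge c-c\varphi(Z/c)+|g(\kappa)|.
\end{align*}
Lemma \ref{env} with $\psi(s)=c-c\varphi(s/c)$ gives $|u|\le Z$ there. In particular,
\[|y_u(t_1)|\le B_0+cM(A(t_1))\le\rho(t_1).\]
This proves \eqref{goal}.\qed

\subsection{Conclusion of the proof of existence in Theorem \ref{thB}}

Write $L(r)=w(r)/r$ and
\[\Phi(\tau)=\max_k\int_0^\tau(\tau-s)\,e^{s\Delta}\mu(x_k^*)\,ds.\]
The function $\Phi$ is nondecreasing, and for all $\lambda,\tau>0$
\begin{equation}\label{lap}
\Phi(\tau)\le e^{\lambda\tau}H(\lambda),\qquad\lambda\int_0^\infty e^{-\lambda t}\Phi(t)\,dt\ge H(\lambda).
\end{equation}
The first inequality follows from $\tau-s\le e^{\lambda(\tau-s)}/\lambda$. For the second, note that the $k$-th integral in the definition of $\Phi$ has Laplace transform $R_\lambda(x_k^*)/\lambda^2$.

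Let $f\in\F_0$. For any $\rho$ choose $N=e^{cT}(B_0+\|\I(A_\rho\mu)\|)$. The function
\[Z=e^{ct}\big(Z_0+\I(A_\rho\mu)\big)\]
satisfies the hypotheses of Lemma \ref{env} with $\psi(s)=c(1+s)$. Hence $|u|\le Z\le N$.

We take $\rho=e^j$ on $[t_j,t_{j+1})$ for $j\ge J$, where $0=t_J<t_{J+1}<\dots$ tend to infinity and remain to be chosen. Then $\int_0^tw(\rho)\le\sum_{j\ge J}w(e^j)(t-t_j)_+$. Consequently, for $t\in[t_i,t_{i+1})\cap(0,T]$,
\begin{equation}\label{ybound}
|y_u(t)|\le B+B\sum_{j=J}^ie^jL(e^j)\,\Phi(t_{i+1}-t_j),
\end{equation}
where $B\ge1$ does not depend on $J$ or on the $t_j$. Now choose an integer $J$ with $e^J\ge2B$, and set
\[\lambda_j=\Lambda\big(10B\,L(e^j)\big),\qquad t_{j+1}-t_j=\frac1{2\lambda_j}.\]
By \eqref{doub} and \eqref{condB}, $\sum1/\lambda_j=\infty$, so indeed $t_j\to\infty$. The $\lambda_j$ are nondecreasing, hence $\lambda_j(t_{i+1}-t_j)\le(i+1-j)/2$. Estimating the $j$-th term of \eqref{ybound} by \eqref{lap} with $\lambda=\lambda_j$, we get
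\[|y_u(t)|\le B+\frac1{10}\sum_{j=J}^ie^je^{(i+1-j)/2}\le\frac{e^i}2+\frac{e^{1/2}}{10(1-e^{-1/2})}\,e^i<e^i=\rho(t).\]
This proves \eqref{goal}.\qed

\section{The proof of necessity}

Throughout this section $m=1$, $\beta_1=1$ and $h=0$. The time $T\in(0,1/2]$ is arbitrary; nonexistence on longer intervals follows by restriction. In the first two subsections the law is $W(t,r)=\{w(|r|)\}$.

\subsection{Necessity in Theorem \ref{thA}}

If \eqref{condA} fails for some $C$, we apply the following proposition with $c=\max(1,4C)$ and $f(s)=-c\varphi(s/c)\in\F_\varphi$.

\begin{proposition}\label{blowA}
Let $c\ge1$. Let $f$ be locally Lipschitz, with $f(0)=0$ and $f(s)\ge-c\varphi(s/c)$ for $s\ge0$. Suppose that
\[\int_1^\infty\frac{dA}{w(cM(A)/4)}<\infty.\]
Then, for $b(x,t,\xi)=2c\xi$, $u_0=0$ and a suitable $a>0$, system \eqref{main} has no solution.
\end{proposition}
\begin{proof}
Convergence of the integral forces $M$ to be unbounded. So for all large $j$ there is $A_j$ with $M(A_j)=2^j$, and $A_j\uparrow\infty$. Put $\tau(r)=\int_r^\infty ds/\varphi(s)$. Since $\varphi(s)/s$ is nondecreasing, \eqref{ko} gives
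\[\log s\,\sqrt{s/\varphi(s)}\le\int_1^s\frac{d\sigma}{\sqrt{\sigma\varphi(\sigma)}}\le C\qquad(s\ge1).\]
Thus $\log s/\varphi(s)\le C/\sqrt{s\varphi(s)}$ is integrable at infinity, which implies $\sum_{j\ge0}\tau(2^j)<\infty$. Define $t_J=0$ and
\[t_{j+1}=t_j+\tau(2^{j-1})+\frac{A_{j+1}-A_j}{w(cM(A_{j+1})/4)}\qquad(j\ge J).\]
The last fraction is at most $\int_{A_j}^{A_{j+1}}dA/w(cM(A)/4)$. We can therefore fix $J$ so that $\sup_jt_j<T$. Take $a=A_J$.

Suppose that a solution exists. The function $\hat\kappa=e^t\kappa$ satisfies $\hat\kappa(0)=A_J$ and $\hat\kappa'\ge w(|y_u|)>0$. By Lemma \ref{comp}, $z=u/c$ is nonnegative. Hence
\[z_t-\Delta z+\varphi(z)\ge2\kappa\mu\ge\hat\kappa\mu.\]
Assume $\hat\kappa(t_j)\ge A_j$. For $t\ge t_j+\tau(2^{j-1})$, Lemma \ref{stat}a) gives $z(t)\ge U_{A_j}-2^{j-1}$, and so
\[|y_u(t)|\ge c\,2^{j-1}=cM(A_{j+1})/4.\]
Integrating $\hat\kappa'\ge w(|y_u|)$, we obtain $\hat\kappa(t_{j+1})\ge A_{j+1}$. By induction $\kappa$ is unbounded on $[0,T]$, a contradiction.
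\end{proof}

\subsection{Necessity in Theorem \ref{thB}}

Suppose that \eqref{condB} fails. By \eqref{doub}, the nonincreasing function $\zeta(s)=1/\Lambda(L(e^s)/15)$ is integrable on $(0,\infty)$. In particular it tends to $0$. Take $f=0$, $b(x,t,\xi)=\xi$, $a=0$ and $u_0\equiv e^{s_0}$, where $s_0>0$ and $\zeta(s_0)\le1/4$.

We define $s_j$ and $t_j$ recursively, starting from $t_0=0$. Given $s_j$, put $L_j=L(e^{s_j})$ and $\lambda_j=1/\zeta(s_j)$, so that $L_jH(\lambda_j)=15$. There is $\tau_j>0$ with
\begin{equation}\label{step}
L_j\Phi(\tau_j)\ge e^{2+\lambda_j\tau_j/2},
\end{equation}
since otherwise the second inequality in \eqref{lap} would give $15\le2e^2$. Set
\[s_{j+1}=s_j+1+\lambda_j\tau_j/2,\qquad t_{j+1}=t_j+\tau_j.\]
Then $\tau_j\le2(s_{j+1}-s_j)\zeta(s_j)$. Moreover, \eqref{step}, \eqref{lap} with $\lambda=1$, and \eqref{Hlow} give
\[e^{\lambda_j\tau_j/2}\le15e^{\tau_j}H(1)/H(\lambda_j)\le e^{\tau_j+C\sqrt{\lambda_j}}.\]
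As $\lambda_j\ge4$, it follows that $\tau_j\le C\sqrt{\zeta(s_j)}$, with $C$ independent of $s_0$ and $j$. By Lemma \ref{sum}, $\sup_jt_j<T$ if $s_0$ is large.

Suppose that a solution exists. Then $\kappa\ge0$ and $|y_u|\ge e^{s_0}$. If $|y_u|\ge e^{s_j}$ on $(t_j,T]$, then $\kappa(t)\ge e^{-1}w(e^{s_j})(t-t_j)_+$. For $t\in(t_{j+1},T]$ this gives
\[|y_u(t)|\ge e^{-1}e^{s_j}L_j\Phi(t-t_j)\ge e^{s_{j+1}}.\]
By induction $u$ is unbounded, a contradiction.\qed

\subsection{Negative feedback: the proof of Theorem \ref{thC}}

The law will be a smooth staircase, built one step at a time. Each step releases a pulse that the sensor hardly detects until it has been delivered. The reading then overshoots in the opposite direction and reaches the place of the next step.

For a solution of \eqref{neg}, the reading $y(t)=u(x_1^*,t)$ satisfies
\begin{equation}\label{volt}
y(t)=aK(t)+\int_0^tK(t-s)\,\omega(y(s))\,ds,\qquad K(t)=\int_0^te^{s-t}e^{s\Delta}\mu(x_1^*)\,ds.
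\end{equation}
In a ball around $x_1^*$, the function $e^{t\Delta}\mu$ tends to $0$ uniformly as $t\downarrow0$. Extended by zero to $t\le0$, it solves the heat equation there and is therefore smooth. So $K$ is smooth on $[0,1]$ and $K(0)=K'(0)=0$. By \eqref{gauss} there is $C_1\ge1$ with
\begin{equation}\label{Kb}
e^{-C_1/t}\le K(t)\le C_1e^{-1/(C_1t)}\qquad(0<t\le1).
\end{equation}
There is also a constant $C_2$ such that, on $[0,1]$,
\begin{equation}\label{C2}
|aK+K*v|+|(aK+K*v)''|\le C_2\max(|a|,\|v\|)
\end{equation}
for every bounded measurable $v$. For Lipschitz $\omega$, equation \eqref{volt} has a unique continuous solution on each interval $[0,t]\subset[0,1]$.

For $r\ge2$ put
\[\ell(r)=\log\frac{w(r/2)}{2r}=\log\frac{L(r/2)}4.\]
This function is nondecreasing. By \eqref{condC} it tends to infinity, and $\ell(e^s)^{-2}$ is integrable at $s=\infty$.

For a fixed $a$, call $(\omega,r,t^*)$ a \emph{stage} if
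\begin{enumerate}[i)]
\item $\omega$ is smooth, Lipschitz and nonincreasing, $\omega(0)=0$, and $|\omega(s)|\le w(|s|)$;
\item $\max(|a|,\|\omega\|)\le re^{\ell(r)/4}$;
\item the solution $y$ of \eqref{volt} satisfies $\max_{[0,t^*]}|y|\ge r$.
\end{enumerate}

\begin{lemma}\label{stage}
There is $\bar r$, depending only on $K$ and $w$, with the following property. Let $(\omega,r,t^*)$ be a stage with $r\ge\bar r$ and $t^*\le1/2$, and let $\ell=\ell(r)$. Then there is a stage
\[\big(\tilde\omega,\ 2re^{3\ell/4},\ t^*+15C_1/\ell\big)\]
with $\tilde\omega=\omega$ on $[-r/2,r/2]$.
\end{lemma}
\begin{proof}
All estimates below hold once $\ell$ is large in terms of $C_1$ and $C_2$; this determines $\bar r$. By the symmetry $(y,a,\omega(s))\mapsto(-y,-a,-\omega(-s))$, we may assume that $y$ attains the value $+r$ on $[0,t^*]$.

\emph{Choice of a level.} Put $\mathcal N=\lceil\ell^2\rceil$, $\delta=r/(2\mathcal N)$ and $\eta=e^{-\ell/7}\le1/\mathcal N$. Since $y(0)=0$, the first hitting times of the levels $r/2+i\delta$, $0\le i\le\mathcal N$, are increasing and lie in $(0,t^*]$. Two consecutive ones, $t_0<t_1$, satisfy $t_1-t_0\le1/\mathcal N$. Let $\sigma$ and $\sigma+\delta$ be their levels. As $t_1$ is a first hitting time, $y'(t_1)\ge0$. By \eqref{C2} and ii),
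\begin{equation}\label{stay}
y\ge\sigma+\delta-C_2re^{\ell/4}\eta^2=\sigma+\delta-C_2re^{-\ell/28}\ge\sigma+\tfrac34\delta\qquad\text{on }[t_1,t_1+\eta].
\end{equation}

\emph{The new step.} Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\sigma]$ and to $1$ on $[\sigma+\delta/2,\infty)$. Put
\[\tilde\omega=\omega-re^\ell\chi,\qquad\tilde r=2re^{3\ell/4}.\]
Then $\tilde\omega=\omega$ on $(-\infty,r/2]$ and $\|\tilde\omega\|\le2re^\ell=w(r/2)$, so i) holds. Also $2re^\ell=\tilde re^{\ell/4}\le\tilde re^{\ell(\tilde r)/4}$, so ii) holds.

\emph{The pulse.} Let $\tilde y$ solve \eqref{volt} with $\tilde\omega$. By uniqueness $\tilde y=y$ on $[0,t_0]$. The interval $[t_0,t_1+\eta]$ has length at most $2/\mathcal N$. On it, \eqref{Kb} gives
\[|\tilde y-y|\le3re^\ell\,C_1e^{-\mathcal N/(2C_1)}\le\delta/4.\]
Together with \eqref{stay}, this shows that $\chi(\tilde y)=1$ on $[t_1,t_1+\eta]$.

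\emph{The overshoot.} Let $t_2=t_1+\eta+14C_1/\ell$, so that $t_2\le t^*+15C_1/\ell\le1$. For $s\in[t_1,t_1+\eta]$ we have $K(t_2-s)\ge e^{-\ell/14}$. Now
\[\tilde y=aK+K*\omega(\tilde y)-re^\ell K*\chi(\tilde y),\]
and $K$ and $\chi$ are nonnegative. By \eqref{C2},
\[\tilde y(t_2)\le C_2re^{\ell/4}-re^\ell\eta\,e^{-\ell/14}=C_2re^{\ell/4}-re^{11\ell/14}\le-2re^{3\ell/4}.\]
This is iii).
\end{proof}

Take $r_0\ge\bar r$ large, $a=r_0/K(T/2)$, $\omega_0=0$ and $t_0^*=T/2$. Then $(\omega_0,r_0,t_0^*)$ is a stage. Define
\[r_{j+1}=2r_je^{3\ell(r_j)/4},\qquad t_{j+1}^*=t_j^*+15C_1/\ell(r_j).\]
With $s_j=\log r_j$ we have $s_{j+1}-s_j\ge\frac34\ell(r_j)$. So Lemma \ref{sum} applies to $\tau_j=t_{j+1}^*-t_j^*$ and $\zeta(s)=\ell(e^s)^{-2}$. It shows that $\sup_jt_j^*<T$ if $r_0$ is large enough. Lemma \ref{stage} then produces stages $(\omega_j,r_j,t_j^*)$ for all $j$.

Let $\omega$ be the function equal to $\omega_j$ on $[-r_j/2,r_j/2]$ for each $j$. It is smooth and nonincreasing, vanishes at $0$, and satisfies $|\omega(s)|\le w(|s|)$. If \eqref{neg} had a solution on $[0,T]$, its reading would be bounded by $r_j/2$ for some $j$. It would then solve \eqref{volt} with $\omega_j$, which contradicts iii) by uniqueness.\qed

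\section{Appendix}

We use three consequences of Definition \ref{deflin}, which follow from the semigroup law and the Fubini theorem. Solutions may be restarted at any time. If $z$ has source $\nu$, then $e^{\lambda t}z$ has source $e^{\lambda t}(\nu+\lambda z)$. Finally, for bounded $U$, a time-independent source $\nu$ and any $\lambda>0$,
\begin{equation}\label{res}
-\Delta U=\nu\quad\Longleftrightarrow\quad U=\int_0^\infty e^{-\lambda t}e^{t\Delta}(\nu+\lambda U)\,dt.
\end{equation}

\begin{lemma}\label{pot}
If $F$ ranges over a bounded subset of $L^q(0,T;L^p(\Omega))$ and $G$ is uniformly bounded, then $\I(F+G\mu)$ ranges over a relatively compact subset of $C(\Ob\times[0,T])$. If, within these bounds, $F_i\to F$ in $L^1(Q_T)$ and $G_i\to G$ pointwise, then $\I(F_i+G_i\mu)\to\I(F+G\mu)$ uniformly.
\end{lemma}
\begin{proof}
Multiply $\Gamma(t,\cdot,\cdot)$ by a continuous cut-off with values in $[0,1]$, equal to $0$ for $t\le\varepsilon/2$ and to $1$ for $t\ge\varepsilon$. The new kernel is bounded and uniformly continuous for $t\le T$, and the sources have bounded total mass. So both assertions hold for this kernel.

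By \eqref{gauss}, $\|\Gamma(t,x,\cdot)\|_{L^{p'}}\le Ct^{-d/(2p)}$ for $t\le1$. The error caused by the cut-off is thus at most
\[C\Big(\int_0^\varepsilon t^{-q'd/(2p)}dt\Big)^{1/q'}\|F\|_{L^q(L^p)}+\|G\|\sup_x\int_0^\varepsilon e^{t\Delta}\mu(x)\,dt.\]
It tends to $0$ uniformly as $\varepsilon\to0$, by (II) and because $q'd/(2p)<1$.
\end{proof}
Since $\Gamma$ is bounded for $t\ge1$, it also follows that $R_\lambda$ and the integral in \eqref{res} are continuous on $\Ob$.

\begin{lemma}\label{comp}
If $z_t-\Delta z\ge-C|z|$ and $z(0)\ge0$, then $z\ge0$.
\end{lemma}
\begin{proof}
The function $\hat z=e^{Ct}z$ has source at least $C(\hat z-|\hat z|)=-2C\hat z^-$. So $\|\hat z^-(t)\|\le2C\int_0^t\|\hat z^-(s)\|\,ds$, and the Gronwall inequality gives $\hat z^-=0$.
\end{proof}

\begin{lemma}\label{stat}
Let $\varphi$ be an absorption function and $A>0$. Problem \eqref{static} has exactly one nonnegative solution $U_A\in C(\Ob)$. It has the following properties.
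\begin{enumerate}[a)]
\item If $z\ge0$ and $z_t-\Delta z+\varphi(z)\ge A\mu$ for $t>t_0$, then $z(t)\ge U_A-r$ whenever $r>0$ and $t-t_0\ge\int_r^\infty ds/\varphi(s)$.
\item $U_A\le U_{CA}\le CU_A$ for $C\ge1$.
\item Let $\lambda,s>0$. If $\varphi(s)\ge\lambda A\|R_\lambda\|$, then $U_A\le AR_\lambda+s$. If $U_A\le s$ and $\lambda\ge\varphi(s)/s$, then $U_A\ge AR_\lambda>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\lambda,s>0$ with $\varphi(s)\ge\lambda A\|R_\lambda\|$. Since $-\Delta R_\lambda=\mu-\lambda R_\lambda$, the function $\bar U=AR_\lambda+s$ satisfies $-\Delta\bar U+\varphi(\bar U)\ge A\mu$. Let $\lambda_0>0$ be a Lipschitz constant of $\varphi$ on $[0,\|\bar U\|]$. The map
\[U\longmapsto\int_0^\infty e^{-\lambda_0t}e^{t\Delta}\big(A\mu+\lambda_0U-\varphi(U)\big)\,dt\]
is order preserving on $\{0\le U\le\bar U\}$ and, by \eqref{res}, maps this set into itself. Its iterates starting from $0$ increase to a fixed point $U_A$, which is continuous and solves \eqref{static}.

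We prove a) for any nonnegative solution $U_A$. Let $\dot\eta=-\varphi(\eta)$ with $\eta(t_0)=\|U_A\|$. By convexity $\varphi(z+\eta)\ge\varphi(z)+\varphi(\eta)$. So $D=z+\eta-U_A$ satisfies $D(t_0)\ge0$ and
\[D_t-\Delta D\ge\varphi(U_A)-\varphi(z+\eta)\ge-C|D|.\]
Lemma \ref{comp} gives $D\ge0$. Since $\eta(t)\le r$ at the stated times, a) follows.

Applying a) to a time-independent $z$ and letting $r\to0$, we see that every nonnegative stationary supersolution lies above $U_A$. This gives uniqueness and the first part of c). It also gives b), because $\varphi(CU_A)\ge C\varphi(U_A)$. The second part of c) follows from \eqref{res}, since then $\lambda U_A-\varphi(U_A)\ge0$.
\end{proof}

The next lemma is standard in the theory of differential inclusions.

\begin{lemma}\label{sel}
Assume (IV). For every bounded measurable $y:(0,T)\to\R^n$, the map $W(\cdot,y(\cdot))$ has a measurable selection. Moreover, let $y_i\to y$ pointwise, with the $y_i$ measurable and uniformly bounded.
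\begin{enumerate}[a)]
\item In case (IV)a), every weak-star limit of selections $v_i$ of $W(\cdot,y_i)$ is a selection of $W(\cdot,y)$.
\item In case (IV)b), every measurable selection $v$ of $W(\cdot,y)$ is the $L^1$ limit of selections of $W(\cdot,y_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) By the Mazur lemma, convex combinations of the tails of $(v_i)$ converge a.e.\ to the limit $v$. For fixed $t$ and $\varepsilon>0$, the sets $W(t,y_i(t))$ eventually lie in the closed $\varepsilon$-neighbourhood of $W(t,y(t))$, which is convex. Hence $v(t)\in W(t,y(t))$ a.e. Selections exist for simple functions $y$ by assumption, and therefore for all bounded measurable $y$ by approximation and weak-star compactness.

b) The maps $W(\cdot,y)$ and $W(\cdot,y_i)$ are measurable with compact values. So they have measurable selections, and we may measurably select a point $v_i(t)\in W(t,y_i(t))$ nearest to $v(t)$. Lower semicontinuity gives $v_i\to v$ a.e., and the convergence is dominated.
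\end{proof}

\begin{lemma}\label{sum}
Let $\zeta>0$ be nonincreasing on $[s_0,\infty)$, let $s_0<s_1<\dots$, and suppose that
\[\tau_j\le C\min\Big\{(s_{j+1}-s_j)\zeta(s_j),\ \sqrt{\zeta(s_j)}\Big\}.\]
Then $\sum_j\tau_j\le2C\int_{s_0}^\infty\zeta+4C\sqrt{\zeta(s_0)}$.
\end{lemma}
\begin{proof}
If $\zeta(s_{j+1})\ge\zeta(s_j)/2$, then $\tau_j\le2C\int_{s_j}^{s_{j+1}}\zeta$. Along the remaining indices, $\zeta(s_j)$ is at least halved from each one to the next. Their contribution is thus at most $C\sqrt{\zeta(s_0)}\sum_{i\ge0}2^{-i/2}$.
\end{proof}

\section{Concluding remarks}

The two tests reflect different mechanisms. Under strong absorption the process relaxes so quickly that only its static response $M$ matters. Without absorption, the time lag between devices and sensors decides, and it is recorded by $\Lambda$.

The conditions are sharp as conditions on the bound $w$. When one of them fails, some system obeying that bound has no solution, although a particular law of the same growth may still be solvable. For a prescribed superlinear absorption that violates \eqref{ko}, Theorem \ref{thB} gives a sufficient condition, which we do not claim to be necessary. Uniqueness is not addressed here, and, as in \cite{dn}, the ideal relay is covered only after its jump has been filled in.

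\end{document}
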